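\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\dbE}{\mathbb E}
\newcommand{\dbP}{\mathbb P}
\newcommand{\dbR}{\mathbb R}
\newcommand{\dbS}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sU}{\mathscr U}
\newcommand{\h}{\widehat}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
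\DeclareMathOperator{\diag}{diag}

\title{Linear-quadratic mean field control without stabilizability:\\
existence of the ergodic cost, rational growth exponents, and turnpikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear-quadratic mean field control problems with constant coefficients and impose no stabilizability condition. If the control weights are positive definite and the expected running cost is bounded below, we prove that the ergodic cost $\lim_{T\to\infty}V_T(x)/T$ exists in $(-\infty,+\infty]$ for every initial state. This follows from a growth theorem for stochastic Riccati equations with nonnegative cost and positive definite control weight: in each direction, the solution starting from zero vanishes, grows at least exponentially, or is asymptotic to $\kappa T^\alpha$ with $\alpha$ rational. With two Brownian motions, every positive rational exponent occurs. For positive definite costs, we then show that the time-averaged mean-square turnpike property holds if and only if the ergodic cost is finite and independent of the initial state, in which case it holds at a polynomial rate. Examples show that the exponent of this rate can be arbitrarily small, and that the Ces\`aro, Abel and long-run average values can be three different numbers.
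\end{abstract}

\section{Introduction}

\subsection{Finite-horizon mean field control problem}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion with augmented natural filtration $\mathbb F$. We write $\dbS^n_+$ for the cone of positive semi-definite $n\times n$ matrices, order symmetric matrices by this cone, and abbreviate $H[x]:=\lan Hx,x\ran$. The state $X(\cdot)\in\dbR^n$ and the control $u(\cdot)\in\dbR^m$ are related by
\begin{equation}\label{eq:state}
\begin{cases}
dX=\big\{AX+\bar A\dbE[X]+Bu+\bar B\dbE[u]+b\big\}dt\\[2pt]
\displaystyle\hspace{0.5in}+\sum_{i=1}^d\big\{C_iX+\bar C_i\dbE[X]+D_iu+\bar D_i\dbE[u]+\sigma_i\big\}dW_i,\\
X(0)=x\in\dbR^n,
\end{cases}
\end{equation}
where all coefficients are constant. Let $\sU[0,T]$ be the space of square integrable $\mathbb F$-progressively measurable controls on $[0,T]$, and let $\sU_{loc}$ consist of the controls on $[0,\infty)$ that belong to every $\sU[0,T]$. We call $z=(X,u)$ a \emph{pair} starting from $x$. Its cost is
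\begin{equation}\label{eq:cost}
J_T(x;u)=\dbE\int_0^T\Big\{M[z]+2\lan g,z\ran+\bar M\big[\dbE[z]\big]+2\lan\bar g,\dbE[z]\ran\Big\}dt,
\end{equation}
with $g,\bar g\in\dbR^{n+m}$ and symmetric matrices
$$M=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix},\qquad
\bar M=\begin{pmatrix}\bar Q&\bar S^\top\\\bar S&\bar R\end{pmatrix}.$$
A hat denotes the sum of a coefficient and its barred counterpart, so that $\h A=A+\bar A$, $\h M=M+\bar M$, and so on. The problem is \emph{homogeneous} if $b$, $\sigma_i$, $g$ and $\bar g$ vanish.

\medskip
{\bf Problem (MFLQ)$^T$.} Minimize $J_T(x;u)$ over $u\in\sU[0,T]$. The infimum is denoted by $V_T(x)$.
\medskip

We use two hypotheses. Both concern the cost only, and the second implies the first.

\medskip
{\bf (H0)} \textit{$R>0$, $\h R>0$, $M\ges0$, and there is $K_0\ges 0$ with $\h M[\zeta]+2\lan\h g,\zeta\ran\ges-K_0$ for all $\zeta\in\dbR^{n+m}$.}

\medskip
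{\bf (H1)} \textit{$M>0$ and $\h M>0$.}
\medskip

The last two conditions in (H0) say that the expected running cost is bounded below. Under (H1) there is a unique optimal pair $z_T^x=(X_T,u_T)$. Its description by Riccati equations goes back to Yong \cite{Yong13}.

\subsection{Ergodic control problem}

There are two natural ways to assign a cost per unit time to \eqref{eq:state}--\eqref{eq:cost}. One may optimize first and then let the horizon grow, which leads to the \emph{ergodic cost}
\begin{equation}\label{eq:cbar}
\bar c(x):=\lim_{T\to\infty}\frac{V_T(x)}T.
\end{equation}
One may also proceed in the opposite order.

\medskip
{\bf Problem (EC).} Determine $\displaystyle c(x):=\inf_{u\in\sU_{loc}}\limsup_{T\to\infty}\frac1TJ_T(x;u)$ and a control attaining it.
\medskip

Bayraktar and Jian \cite{BJ} introduce \eqref{eq:cbar} subject to the existence of the limit. They work with $d=1$, with (H1), and with the following stabilizability hypothesis.

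\medskip
{\bf (H2)} \textit{The pair $(\h A,\h B)$ is stabilizable, and the system $d\xi=(A\xi+Bv)dt+\sum_i(C_i\xi+D_iv)dW_i$ is $L^2$-stabilizable.}
\medskip

Under these conditions they solve a Bellman equation on the Wasserstein space and deduce that $\bar c$ exists, is constant, and equals $c$; see \cite[Theorem 3.5, Lemma 4.4]{BJ}. (Their version of Problem (EC) admits only pairs whose laws converge. The optimal pairs for Problem (EC) exhibited below have this property.)

Without (H2), the algebraic Riccati equations behind this argument may have no solution, and even the existence of the limit \eqref{eq:cbar} is in question. The classical convergence theory for stochastic Riccati equations \cite{Wonham,ACMZ} concerns stabilizable systems. General results on limit values rely on properties such as nonexpansivity \cite{BGQ} or uniform convergence \cite{LS,OV}, which are not available here. For deterministic systems one can split off an autonomous uncontrollable part. With controlled noise this fails, since an action that stabilizes one coordinate may put variance into another coordinate from which it can never be removed.

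\subsection{Turnpike properties}

Turnpike theorems for stochastic linear-quadratic (LQ) problems were obtained by Sun, Wang and Yong \cite{SWY}. They were extended to mean field systems by Sun and Yong \cite{SY}, and connected with ergodic control in \cite{JJSY,BJ}. Under (H1)--(H2), Theorem 4.2 of \cite{BJ} gives
\begin{equation}\label{eq:exp}
\dbE|z_T^x(t)-\bar z(t)|^2\les K\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\qquad t\in[0,T],
\end{equation}
where $\bar z$ is the ergodic optimal pair from any fixed initial state. Later work on ergodic and turnpike questions treats common noise \cite{BJ2}, graphon interactions \cite{BCJ}, regime switching \cite{MRW}, indefinite exploratory costs \cite{HLWX} and random coefficients \cite{LT}. For deterministic systems, the relation between turnpikes and the long-time behavior of the value function is studied in \cite{EKPZ}. We know of no general result on stochastic systems that cannot be stabilized.

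We use the integrated form of \eqref{eq:exp}. For a square integrable process $z$ with values in $\dbR^{n+m}$, put
$$\|z\|_T^2:=\dbE\int_0^T\Big\{M\big[z-\dbE[z]\big]+\h M\big[\dbE[z]\big]\Big\}dt.$$
Under (H1) this is comparable to $\dbE\int_0^T|z|^2dt$, uniformly in $T$. We say that the \emph{mean-square turnpike property} holds if there is a progressively measurable process $\tilde z$, independent of $T$ and $x$, such that
\begin{equation}\label{eq:ms}
\sup_{T\ges1}\frac1T\|\tilde z\|_T^2<\infty,\qquad
\lim_{T\to\infty}\frac1T\|z_T^x-\tilde z\|_T^2=0\quad\text{for all }x\in\dbR^n.
\end{equation}
We call the problem \emph{ergodic} if $\bar c$ is finite and constant on $\dbR^n$.

\subsection{Main contributions and organization of this paper}

Hypothesis (H2) is not assumed in any of our results.

\begin{itemize}
\item \emph{Growth of Riccati equations} (Theorem \ref{t:growth}). Let $P(T)[x]$ be the value of a homogeneous stochastic LQ problem with $M\ges0$ and $R>0$. For each $x$, it is identically zero, or grows at least exponentially, or is asymptotic to $\kappa T^\alpha$ with $\kappa>0$ and $\alpha\ges0$ rational. In particular, growth like $\log T$, $T\log T$ or $e^{\sqrt T}$ is impossible.

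\item \emph{Existence of the ergodic cost} (Theorem \ref{t:limit}). Under (H0), the limit \eqref{eq:cbar} exists in $(-\infty,+\infty]$ for every $x$.

\item \emph{Ergodicity is equivalent to the turnpike property} (Theorem \ref{t:turnpike}). Under (H1), either $\bar c\equiv+\infty$, or there is a pair $\bar z$, optimal for Problem (EC) from a distinguished state $x^*$, such that
$$\lim_{T\to\infty}\frac1T\|z_T^x-\bar z\|_T^2=\bar c(x)-\min\bar c\qquad\text{for all }x\in\dbR^n.$$
Property \eqref{eq:ms} holds exactly when the problem is ergodic, and then it holds at a polynomial rate.
\end{itemize}

The remaining conclusions of \cite{BJ} do not survive the removal of (H2). We give ergodic problems satisfying (H1) in which \eqref{eq:exp} fails, the turnpike rate is $T^{-\gamma}$ for any prescribed rational $\gamma\in(0,1)$, and, when $\gamma<1/2$, $\bar c\ne c$. Ergodicity without stabilizability is a mean field effect; see Remark \ref{r:mf}. We do not determine the exact growth rate in the exponential case.

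The use of real algebraic geometry to study limit values is due to Bewley and Kohlberg \cite{BK}; see also \cite{BGV}. In that approach the discounted value is semialgebraic in the discount rate, and its limit is transferred to the finite-horizon value. This transfer is impossible here, because the two limits can differ (Example \ref{e:three}). We instead replace the horizon by a sum of $k$ exponential times, a device of Carr \cite{Carr} that was developed for stochastic control in \cite{BET}. The resulting value is semialgebraic for each $k$. The main work is to show that it approximates the finite-horizon value with a small \emph{relative} error as $T\to\infty$, with $k$ fixed. For this we turn curves of solutions of algebraic Riccati equations into subsolutions of the differential equation.

Section \ref{s:riccati} proves the growth theorem. Section \ref{s:ergodic} applies it to Problem (MFLQ)$^T$ and constructs $\bar z$. Section \ref{s:turnpike} contains the turnpike theorem, and Section \ref{s:examples} the examples. The letter $K$ denotes constants that may change from line to line.

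\section{Growth of the stochastic Riccati equation}\label{s:riccati}

This section concerns a homogeneous problem without mean field terms,
\begin{equation}\label{eq:slq}
d\xi=(A\xi+Bv)dt+\sum_{i=1}^d(C_i\xi+D_iv)dW_i,\qquad \ell(\xi,v):=M[(\xi,v)],
\end{equation}
with running cost $\ell$. The dimensions are arbitrary. \emph{We assume only that $M\ges0$ and $R>0$.}

\subsection{Comparison principle and algebraic Riccati equations}

For $H\in\dbS^n_+$, set
\begin{gather*}
\cQ(H)=HA+A^\top H+\sum_iC_i^\top HC_i+Q,\qquad
\cS(H)=B^\top H+\sum_iD_i^\top HC_i+S,\\
\cR(H)=R+\sum_iD_i^\top HD_i,\qquad
\Ric(H)=\cQ(H)-\cS(H)^\top\cR(H)^{-1}\cS(H).
\end{gather*}
Completing the square gives
\begin{equation}\label{eq:min}
\Ric(H)[x]=\min_v\Big\{2\lan Hx,Ax+Bv\ran+\sum_iH[C_ix+D_iv]+\ell(x,v)\Big\},
\end{equation}
with minimizer $v=\Theta(H)x$, where $\Theta(H)=-\cR(H)^{-1}\cS(H)$. Thus $\Ric$ is concave and $\Ric(0)\ges0$. In particular,
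\begin{equation}\label{eq:concave}
\Ric\Big(\sum_j\theta_jH_j\Big)\ges\sum_j\theta_j\Ric(H_j)\quad\text{if }\theta_j\ges0,\ \sum_j\theta_j\les1,
\qquad \Ric(aH)\les a\Ric(H)\quad\text{if }a\ges1.
\end{equation}

It is standard (see \cite[Chapter 6]{YZ}) that
\begin{equation}\label{eq:riccati}
P'(T)=\Ric(P(T)),\qquad P(0)=0,
\end{equation}
has a global solution in $\dbS^n_+$, and that $P(T)[x]=\min_v\dbE\int_0^T\ell\,dt$ when $\xi(0)=x$. The function $P$ is nondecreasing, and it is real analytic because $\Ric$ is rational. We also use the following consequences of \eqref{eq:min}.

\begin{lemma}\label{l:comparison}
{\rm(i)} Let $H\in C^1([0,T];\dbS^n_+)$ and $t_0\ges0$. If $H'\les\Ric(H)$ and $H(0)\les P(t_0)$, then $H(T)\les P(t_0+T)$. The same holds with all three inequalities reversed.

{\rm(ii)} If $P$ is bounded, its limit $\bar P$ satisfies $\Ric(\bar P)=0$ and is the least $H\in\dbS^n_+$ with $\Ric(H)\les0$. Moreover $\bar P[x]=\min_v\dbE\int_0^\infty\ell\,dt$, and the feedback $\Theta(\bar P)$ is optimal.
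\end{lemma}

\begin{proof}
(i) If $H'\les\Ric(H)$, It\^o's formula for $H(T-t)[\xi(t)]$ and \eqref{eq:min} give
$$H(T)[x]\les\dbE\Big[\int_0^T\ell\,dt+H(0)[\xi(T)]\Big]$$
for every control. If $H'\ges\Ric(H)$, the opposite inequality holds for the feedback $\Theta(H(T-t))$. Both statements apply to $P(t_0+\cdot)$, and (i) follows.

(ii) Since $P$ is bounded and $P'\to\Ric(\bar P)$, we have $\Ric(\bar P)=0$. Minimality follows from (i) with $H$ constant. Every control costs at least $\bar P[x]$ on $[0,\infty)$, while the feedback $\Theta(\bar P)$ costs $\bar P[x]-\dbE\bar P[\xi(T)]\les\bar P[x]$ on $[0,T]$.
\end{proof}

We make the system stabilizable by adding a control $w\in\dbR^n$ to the drift in \eqref{eq:slq}, with running cost $\ell_r=\ell+r|w|^2$, where $r>0$. The new Riccati operator is
$$\Ric_r(H)=\Ric(H)-r^{-1}H^2.$$
Let $P_r$ be the corresponding solution of \eqref{eq:riccati}. By continuous dependence on parameters, $P_r(T)\to P(T)$ as $r\to\infty$ for each $T$.

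For $\mu>0$ and $H\in\dbS^n_+$, define $\Gamma_{\mu,r}(H)\in\dbS^n_+$ by
\begin{equation}\label{eq:resolvent}
\Gamma_{\mu,r}(H)[x]=\min_{v,w}\dbE\int_0^\infty e^{-\mu t}\big(\ell_r+\mu H[\xi]\big)dt.
\end{equation}
Multiplying $(\xi,v,w)$ by $e^{-\mu t/2}$ removes the discount. The value is finite, as one sees by taking $v=0$ and $w=-a\xi$ with $a$ large. By Lemma \ref{l:comparison}(ii), $\Gamma_{\mu,r}(H)$ is the least $U\in\dbS^n_+$ satisfying
\begin{equation}\label{eq:least}
\Ric_r(U)+\mu(H-U)\les0,
\end{equation}
and it satisfies \eqref{eq:least} with equality. It is nondecreasing in $H$ and in $r$. We put
$$G(\lambda,r):=\Gamma_{\lambda,r}(0),\qquad G_\infty(\lambda)[x]:=\lim_{r\to\infty}G(\lambda,r)[x]\in[0,\infty].$$
Both are nonincreasing in $\lambda$, and
\begin{equation}\label{eq:Gsub}
\Ric(G(\lambda,r))\ges\lambda G(\lambda,r).
\end{equation}
The subspaces $\{x:G_\infty(\lambda)[x]<\infty\}$ decrease as $\lambda\downarrow0$. Hence there are $\lambda_0>0$ and a subspace $\cE$ such that
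$$\{x:G_\infty(\lambda)[x]<\infty\}=\cE\qquad\text{for all }\lambda\in(0,\lambda_0].$$

Finally, define $U_0(\mu,r)=0$ and $U_j(\mu,r)=\Gamma_{\mu,r}(U_{j-1}(\mu,r))$. Let $\tau_j$ be a sum of $j$ independent exponential variables of rate $\mu$.

\begin{lemma}\label{l:erlang}
{\rm(i)} For all $k\ges1$ and $t\ges0$, $U_k(\mu,r)\ges\dbP(\tau_k\ges t)P_r(t)$.

{\rm(ii)} For all $k\ges2$ and $0\les j\les k$, $U_j(k\lambda,r)\les4G(\lambda,r)$.
\end{lemma}

\begin{proof}
(i) It suffices to prove $U_j\ges\dbE P_r(\tau_j)$, which we do by induction. Let $\nu$ be the law of $\tau_{j-1}$. By Tonelli's theorem, the cost in \eqref{eq:resolvent} with $H=U_{j-1}$ is at least
$$\int_0^\infty\mu e^{-\mu t}\int\dbE\Big[\int_0^t\ell_r\,dt'+P_r(s)[\xi(t)]\Big]\nu(ds)\,dt
\ges\int_0^\infty\mu e^{-\mu t}\int P_r(t+s)[x]\,\nu(ds)\,dt,$$
where we used dynamic programming. The right side is $\dbE P_r(\tau_j)[x]$.

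(ii) Let $G=G(\lambda,r)$, $\mu=k\lambda$ and $a_j=(1-1/k)^{-j}$. If $U_{j-1}\les a_{j-1}G$, then \eqref{eq:concave} for $\Ric_r$ gives
$$\Ric_r(a_jG)+\mu(U_{j-1}-a_jG)\les(a_j\lambda+\mu a_{j-1}-\mu a_j)G=0.$$
So $U_j\les a_jG$ by minimality. It remains to note that $a_j\les(1-1/k)^{-k}\les4$.
\end{proof}

\subsection{Monotone semialgebraic curves}

A function is \emph{semialgebraic} if its graph is described by a finite Boolean combination of polynomial inequalities with real coefficients. We need two classical facts; see \cite{BCR}.

\begin{itemize}
\item[(S1)] (Tarski--Seidenberg.) A set defined from semialgebraic sets by a first-order formula is semialgebraic. In particular, infima, limits and derivatives of semialgebraic functions are semialgebraic wherever they exist and are finite.
\item[(S2)] (Puiseux expansion.) A semialgebraic function $\varphi:(s_0,\infty)\to\dbR$ is $C^1$ for large $s$. Either it vanishes for large $s$, or $\varphi(s)/s^\alpha$ has a finite nonzero limit for some rational $\alpha$.
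\end{itemize}

The characterization \eqref{eq:least} and (S1) show that $\Gamma_{\mu,r}(H)$ is semialgebraic in $(\mu,r,H)$. Therefore $G$, each $U_j$, and the restriction of $G_\infty$ to $\cE$ are semialgebraic.

Applied to a scalar function $H(s)[x]$, (S2) gives information beyond a threshold that depends on $x$. The comparison principle requires matrix inequalities, and monotonicity provides them.

\begin{lemma}\label{l:curve}
Let $H:(0,\infty)\to\dbS^n_+$ be semialgebraic and nondecreasing. There are a basis $e_1,\dots,e_n$, an integer $p\les n$, rational numbers $\alpha_1,\dots,\alpha_p\ges0$, and constants $\kappa,s_0\ges1$ such that, for $s\ges s_0$ and $y\in\dbR^n$,
\begin{equation}\label{eq:diag}
\kappa^{-1}\sum_{j\les p}s^{\alpha_j}y_j^2\les H(s)\Big[\sum_{j\les n}y_je_j\Big]\les\kappa\sum_{j\les p}s^{\alpha_j}y_j^2.
\end{equation}
Moreover $H$ is $C^1$ on $[s_0,\infty)$, and there
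\begin{equation}\label{eq:doubling}
sH'(s)\les\kappa H(s).
\end{equation}
\end{lemma}

\begin{proof}
The kernel of $H(s)$ is nonincreasing, hence eventually constant. Passing to a complement, we may assume that $H(s)>0$ for large $s$, and take $p=n$.

For $x\ne0$, let $\alpha(x)\ges0$ be the exponent of $H(s)[x]$ given by (S2), and set $\alpha(0)=-\infty$. Since $\sqrt{H(s)[\cdot]}$ is a norm, the sets $\{\alpha\les a\}$ are nested subspaces. Choose a basis such that each of them is spanned by basis vectors, and work in this basis. With $\alpha_j=\alpha(e_j)$ and $\Lambda=\diag(\alpha_j)$, every eigenvector $y$ of $\Lambda$ has eigenvalue $\alpha(y)$.

The matrix $\tilde H(s)=s^{-\Lambda/2}H(s)s^{-\Lambda/2}$ is semialgebraic and positive semi-definite, with bounded diagonal for large $s$. It therefore converges to some $\tilde H_\infty\ges0$. Each entry of $s\tilde H'(s)$ has a limit in $[-\infty,\infty]$, and this limit is zero because $\tilde H$ is bounded. Consequently,
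\begin{equation}\label{eq:limder}
0\les s^{-\Lambda/2}\,sH'(s)\,s^{-\Lambda/2}
=s\tilde H'+\tfrac12(\Lambda\tilde H+\tilde H\Lambda)\longrightarrow
\Xi:=\tfrac12(\Lambda\tilde H_\infty+\tilde H_\infty\Lambda).
\end{equation}

Suppose that $\tilde H_\infty y=0$. Then $\Xi[y]=0$, so $\Xi y=0$ because $\Xi\ges0$. This means that $\tilde H_\infty\Lambda y=0$. Hence the kernel of $\tilde H_\infty$ is invariant under $\Lambda$. If it were nontrivial, it would contain an eigenvector $y$ of $\Lambda$, and then
$$s^{-\alpha(y)}H(s)[y]=\tilde H(s)[y]\to0,$$
contrary to the definition of $\alpha(y)$. Thus $\tilde H_\infty>0$. This gives \eqref{eq:diag}, and together with \eqref{eq:limder} it gives \eqref{eq:doubling}.
\end{proof}

\subsection{Subsolutions and the growth theorem}

By \eqref{eq:Gsub} and \eqref{eq:doubling}, a monotone semialgebraic curve of matrices $G(\lambda,r)$ is a subsolution of \eqref{eq:riccati} when it is traversed slowly enough. We use two such curves.

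\begin{lemma}\label{l:lower}
{\rm(i)} There are $\delta,T_0>0$ such that $P(T)[x]\ges e^{\delta T}\dist(x,\cE)^2$ for all $x\in\dbR^n$ and $T\ges T_0$.

{\rm(ii)} There is $K$ such that $G_\infty(1/T)\les KP(T)$ on $\cE$ for all large $T$.

{\rm(iii)} For each $\varepsilon\in(0,1]$ there is $K_\varepsilon$ such that, for every integer $N\ges1$,
$$G(1/T,T^N)\les K_\varepsilon P(\varepsilon T)\qquad\text{for all }T\ges T_1(\varepsilon,N).$$
The constant $K_\varepsilon$ does not depend on $N$.
\end{lemma}

\begin{proof}
If $P(1)[x]=0$, then $P(T)[x]=0$ for all $T$, by monotonicity and analyticity. The number $G(\lambda,r)[x]$ is a limit of finite-horizon discounted values, each bounded by $P(T)[x]$ for the corresponding $T$, so it vanishes too. Hence, for each $(\lambda,r)$,
\begin{equation}\label{eq:start}
\theta G(\lambda,r)\les P(1)\qquad\text{for some }\theta\in(0,1].
\end{equation}

(i) Apply Lemma \ref{l:curve} to $H(s)=G(\lambda_0,s)$. The set where $H(s)[x]$ stays bounded is $\cE$. So \eqref{eq:diag} gives $a>0$ with
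$$H(s)[x]\ges K^{-1}s^a\dist(x,\cE)^2,\qquad s\ges s_0.$$
Choose $\theta$ for $H(s_0)$ by \eqref{eq:start}, and put $s(t)=s_0e^{\lambda_0t/\kappa}$. By \eqref{eq:doubling}, \eqref{eq:Gsub} and \eqref{eq:concave},
$$\frac d{dt}\,\theta H(s(t))\les\theta\lambda_0H(s(t))\les\Ric\big(\theta H(s(t))\big).$$
Lemma \ref{l:comparison} yields $P(1+t)\ges\theta H(s(t))$. This proves (i) for any $\delta<a\lambda_0/\kappa$.

(ii) Fix $s>0$. On $\cE$, the forms $G(1/s,r)$ increase to the finite quadratic form $G_\infty(1/s)$, and they vanish on its kernel. Therefore
$$r(s):=\inf\big\{r\ges1:\ G_\infty(1/s)\les2G(1/s,r)\text{ on }\cE\big\}$$
is finite. It is semialgebraic, so $r(s)<s^{N_0}$ for some integer $N_0\ges1$ and all large $s$. From now on let $H(s)=G(1/s,s^{N_0})$. Then
\begin{equation}\label{eq:half}
G_\infty(1/s)\les2H(s)\quad\text{on }\cE\text{ for large }s.
\end{equation}
Apply Lemma \ref{l:curve} and \eqref{eq:start} to this curve, and put $s(t)=s_0+t/\kappa$. As before,
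$$\frac d{dt}\,\theta H(s(t))\les\frac{\theta}{s(t)}H(s(t))\les\Ric\big(\theta H(s(t))\big),$$
so $P(1+t)\ges\theta H(s_0+t/\kappa)$. Integrating \eqref{eq:doubling}, we obtain for large $T$
\begin{equation}\label{eq:HP}
H(T)\les(2\kappa/\varepsilon)^\kappa H\big(\varepsilon T/(2\kappa)\big)\les K'_\varepsilon P(\varepsilon T),
\qquad K'_\varepsilon:=\theta^{-1}(2\kappa/\varepsilon)^\kappa.
\end{equation}
Now \eqref{eq:half} and \eqref{eq:HP} with $\varepsilon=1$ give (ii).

(iii) Let $G_T=G(1/T,T^N)$, and write $y=y_1+y_2$ with $y_1\in\cE$ and $y_2\perp\cE$. By \eqref{eq:half}, $G_T[y_1]\les2H(T)[y_1]\les4H(T)[y]+4H(T)[y_2]$. Hence
$$G_T[y]\les2G_T[y_1]+2G_T[y_2]\les8H(T)[y]+\big(8\|H(T)\|+2\|G_T\|\big)|y_2|^2.$$
The last bracket grows at most polynomially by (S2), so it is smaller than $e^{\delta\varepsilon T}$ for large $T$. By (i) and \eqref{eq:HP}, the claim holds with $K_\varepsilon=8K'_\varepsilon+1$.
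\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{t:growth}
Suppose that $M\ges0$ and $R>0$, and let $P$ solve \eqref{eq:riccati}. There are a subspace $\cE\subset\dbR^n$ and constants $\delta,T_0>0$ with the following properties.

{\rm(i)} $P(T)[x]\ges e^{\delta T}\dist(x,\cE)^2$ for all $x\in\dbR^n$ and $T\ges T_0$.

{\rm(ii)} For each $x\in\cE$, either $P(T)[x]=0$ for all $T$, or there is a rational number $\alpha\ges0$ such that
$$\lim_{T\to\infty}\frac{P(T)[x]}{T^\alpha}\quad\text{exists and belongs to }(0,\infty).$$

{\rm(iii)} For large $T$, $K^{-1}G_\infty(1/T)\les P(T)\les e\,G_\infty(1/T)$ on $\cE$.
\end{theorem}

\begin{proof}
Part (i) and the first inequality in (iii) are contained in Lemma \ref{l:lower}. The second inequality in (iii) follows from Lemma \ref{l:erlang}(i) with $k=1$, $\mu=1/T$ and $t=T$, on letting $r\to\infty$.

Fix $x\in\cE$ with $P(\cdot)[x]\not\equiv0$. The function $G_\infty(1/T)[x]$ is semialgebraic, nondecreasing and eventually positive. Let $\alpha\ges0$ be its rational exponent. By (iii),
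$$0<\kappa_-:=\liminf_{T\to\infty}\frac{P(T)[x]}{T^\alpha}\les\kappa_+:=\limsup_{T\to\infty}\frac{P(T)[x]}{T^\alpha}<\infty.$$
We must show that $\kappa_+\les\kappa_-$. Fix $\varepsilon\in(0,1)$, and then an integer $k\ges2$ such that
\begin{equation}\label{eq:k}
\frac1{k\varepsilon^2}\les\min\Big\{\varepsilon,\frac1{4K_\varepsilon}\Big\}.
\end{equation}
Take $\mu=k/T$. Then $\tau_k$ has mean $T$ and variance $T^2/k$, so
\begin{equation}\label{eq:cheb}
\dbP(|\tau_k-T|\ges\varepsilon T)\les1/(k\varepsilon^2).
\end{equation}
Define
$$\varphi(T):=\lim_{r\to\infty}U_k(k/T,r)[x].$$
This function is semialgebraic, and it is bounded by $4G_\infty(1/T)[x]$ by Lemma \ref{l:erlang}(ii). Hence $\varphi(T)/T^\alpha$ has a finite limit $\varphi_\infty$.

\medskip
\emph{Step 1: a lower bound for $\varphi$.} Lemma \ref{l:erlang}(i), \eqref{eq:k} and \eqref{eq:cheb} give $\varphi(T)\ges(1-\varepsilon)P((1-\varepsilon)T)[x]$. Therefore
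\begin{equation}\label{eq:step1}
\varphi_\infty\ges(1-\varepsilon)^{1+\alpha}\kappa_+.
\end{equation}

\emph{Step 2: an upper bound for $\varphi$.} The infimum of the $r\ges1$ for which $\varphi(T)\les(1+\varepsilon)U_k(k/T,r)[x]$ is a finite semialgebraic function of $T$. So there is an integer $N\ges1$ such that
\begin{equation}\label{eq:N}
\varphi(T)\les(1+\varepsilon)U_k(k/T,T^N)[x]\qquad\text{for large }T.
\end{equation}
Here $N$ depends on $k$. There is no circularity, because $K_\varepsilon$ in \eqref{eq:k} does not depend on $N$.

Write $r=T^N$ and $U_j=U_j(\mu,r)$, and set
$$\Phi(t)=\sum_{j=0}^{k-1}\pi_j(t)U_{k-j},\qquad\pi_j(t)=e^{-\mu t}\frac{(\mu t)^j}{j!}.$$
Then $\Phi(0)=U_k$ and $\sum_{j<k}\pi_j(t)=\dbP(\tau_k>t)\les1$. Using $U_0=0$, equality in \eqref{eq:least}, $\Ric_r\les\Ric$ and \eqref{eq:concave}, we get
$$-\Phi'(t)=\sum_{j<k}\pi_j(t)\,\mu(U_{k-j}-U_{k-j-1})=\sum_{j<k}\pi_j(t)\Ric_r(U_{k-j})\les\Ric(\Phi(t)).$$
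Thus $t\mapsto\Phi((1+\varepsilon)T-t)$ is a subsolution on $[0,(1+\varepsilon)T]$. For large $T$, Lemma \ref{l:erlang}(ii), \eqref{eq:cheb}, Lemma \ref{l:lower}(iii) and \eqref{eq:k} bound its initial value:
$$\Phi((1+\varepsilon)T)\les\frac4{k\varepsilon^2}G(1/T,T^N)\les P(\varepsilon T).$$
Lemma \ref{l:comparison}(i) now gives $U_k\les P((1+2\varepsilon)T)$. Together with \eqref{eq:N}, this yields
\begin{equation}\label{eq:step2}
\varphi_\infty\les(1+\varepsilon)(1+2\varepsilon)^\alpha\kappa_-.
\end{equation}
Combining \eqref{eq:step1} and \eqref{eq:step2} and letting $\varepsilon\downarrow0$, we obtain $\kappa_+\les\kappa_-$.
\end{proof}

\section{Ergodic control problem}\label{s:ergodic}

We return to \eqref{eq:state}--\eqref{eq:cost}. The symbols $\Ric$, $P$ and $G$ now refer to the unbarred coefficients $(A,B,C_i,D_i,M)$.

\subsection{Existence of the ergodic cost}

For $\zeta=(\zeta_1,\zeta_2)\in\dbR^n\times\dbR^m$ and $H\in\dbS^n_+$, put
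\begin{gather*}
F(\zeta)=\h A\zeta_1+\h B\zeta_2+b,\qquad\Sigma_i(\zeta)=\h C_i\zeta_1+\h D_i\zeta_2+\sigma_i,\\
L(H,\zeta)=\h M[\zeta]+2\lan\h g,\zeta\ran+\sum_iH[\Sigma_i(\zeta)].
\end{gather*}
As in \cite{Yong13,BJ}, we split a pair into its mean $\zeta=\dbE[z]$ and its centered part $(Y,Z)=z-\zeta$. Then $\zeta_1'=F(\zeta)$, $\zeta_1(0)=x$, and
\begin{equation}\label{eq:Y}
dY=(AY+BZ)dt+\sum_i\big(C_iY+D_iZ+\Sigma_i(\zeta)\big)dW_i,\qquad Y(0)=0.
\end{equation}
Apply It\^o's formula to $P(T-t)[Y(t)]$. The terms that are linear in $(Y,Z)$ have mean zero, so
\begin{equation}\label{eq:split}
J_T(x;u)=\int_0^TL(P(T-t),\zeta(t))dt+\dbE\int_0^T\cR(P(T-t))\big[Z-\Theta(P(T-t))Y\big]dt.
\end{equation}
For any deterministic $\zeta_2$, the feedback $Z=\Theta(P(T-t))Y$ produces a centered solution of \eqref{eq:Y}. Hence
\begin{equation}\label{eq:reduced}
V_T(x)=\min\Big\{\int_0^TL(P(T-t),\zeta(t))dt:\ \zeta_1'=F(\zeta),\ \zeta_1(0)=x\Big\}.
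\end{equation}
We write $\Pi(T)[x]$ for the value of the associated homogeneous mean field problem.

\begin{theorem}\label{t:limit}
Let {\rm(H0)} hold and let $x\in\dbR^n$.

{\rm(i)} The limit $\bar c(x)=\lim_{T\to\infty}V_T(x)/T$ exists in $(-\infty,+\infty]$. If it is infinite, then either $V_T(x)\sim\kappa T^\alpha$ with $\kappa>0$ and a rational $\alpha>1$, or $V_T(x)\ges e^{\delta T}$ for some $\delta>0$ and all large $T$.

{\rm(ii)} The homogeneous value $\Pi(T)[x]$ vanishes identically, or is asymptotic to $\kappa T^\alpha$ with $\kappa>0$ and a rational $\alpha\ges0$, or exceeds $e^{\delta T}$ for some $\delta>0$ and all large $T$.
\end{theorem}

\begin{proof}
Let $W'$ be an independent copy of $W$. Consider the system with state $(y,\zeta_1,a)\in\dbR^{2n+1}$ and control $(v,\zeta_2)\in\dbR^{2m}$ given by
\begin{gather*}
dy=(Ay+Bv)dt+\sum_i(C_iy+D_iv)dW_i+\sum_i(\h C_i\zeta_1+\h D_i\zeta_2+a\sigma_i)dW_i',\\
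d\zeta_1=(\h A\zeta_1+\h B\zeta_2+ab)dt,\qquad da=0,
\end{gather*}
with running cost $M[(y,v)]+\h M[\zeta]+2a\lan\h g,\zeta\ran+K_0a^2$. By (H0), this is a nonnegative quadratic form with control weight $\diag(R,\h R)>0$. So Theorem \ref{t:growth} applies.

On a block diagonal matrix $\diag(H,\Psi)$ with $H\in\dbS^n_+$ and $\Psi\in\dbS^{n+1}_+$, the expression in \eqref{eq:min} is the sum of a function of $(y,v)$ and a function of $(\zeta,a)$. The Riccati solution is therefore $\diag(P(T),\Psi(T))$, where $\Psi$ solves the Riccati equation of the deterministic problem for $(\zeta_1,a)$ with running cost
$$\h M[\zeta]+2a\lan\h g,\zeta\ran+K_0a^2+\sum_iP(T-t)[\h C_i\zeta_1+\h D_i\zeta_2+a\sigma_i].$$
By \eqref{eq:reduced}, $\Psi(T)[(x,1)]=V_T(x)+K_0T$ and $\Psi(T)[(x,0)]=\Pi(T)[x]$. Both assertions follow from Theorem \ref{t:growth} at the states $(0,x,1)$ and $(0,x,0)$.
\end{proof}

\begin{remark}
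The lower bound on the cost cannot be dropped. Take an uncontrolled deterministic linear system whose first coordinate is $t\cos t$, with running cost $X_1+u^2$. Then $V_T=T\sin T+\cos T-1$.
\end{remark}

\subsection{The static problem and the ergodic optimal pair}

Assume (H1) for the rest of this section. Define
$$P_\infty[y]:=\lim_{T\to\infty}P(T)[y]\in[0,\infty],\qquad\cE_0:=\{y:P_\infty[y]<\infty\}.$$
Then $\cE_0$ is a subspace on which $P_\infty$ is a positive definite quadratic form. Consider the static problem
\begin{equation}\label{eq:static}
c^*:=\inf\{L(P_\infty,\zeta):F(\zeta)=0\}\in(-\infty,+\infty],\qquad\inf\varnothing=+\infty.
\end{equation}
Under (H2) this is the static problem of Sun and Yong \cite{SY}. In general, the infinite values of $P_\infty$ impose the additional linear constraints $\Sigma_i(\zeta)\in\cE_0$. If $c^*<\infty$, there is a unique minimizer $\zeta^*=(x^*,u^*)$.

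\begin{lemma}\label{l:feedback}
Let {\rm(H1)} hold. There is $\Theta^*\in\dbR^{m\times n}$ such that $A^*=A+B\Theta^*$ and $C_i^*=C_i+D_i\Theta^*$ leave $\cE_0$ invariant, and
\begin{equation}\label{eq:lyap}
2\lan P_\infty y,A^*y\ran+\sum_iP_\infty[C_i^*y]+\ell(y,\Theta^*y)=0,\qquad y\in\cE_0.
\end{equation}
Here $P_\infty$ is regarded as a symmetric operator on $\cE_0$.
\end{lemma}

\begin{proof}
Let $y\in\cE_0$. The finite-horizon optimal controls for \eqref{eq:slq} from $y$, extended by zero, are bounded in $L^2(\Omega\times(0,\infty))$. Let $v$ be a weak limit along a sequence of horizons tending to infinity, and let $\xi$ be its state. Weak lower semicontinuity on bounded intervals gives $\dbE\int_0^\infty\ell(\xi,v)dt\les P_\infty[y]$.

For all $t,T\ges0$, we have $\dbE P(T)[\xi(t)]\les\dbE\int_t^{t+T}\ell\,dt'\les P_\infty[y]$. Letting $T\to\infty$ shows that $\xi$ takes its values in $\cE_0$. Its drift and diffusion coefficients then lie in $\cE_0$ as well. Thus $(\xi,v)$ belongs, $dt\otimes d\dbP$-almost everywhere, to the subspace
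$$\cZ=\big\{(y',v'):\ y'\in\cE_0,\ Ay'+Bv'\in\cE_0,\ C_iy'+D_iv'\in\cE_0\text{ for all }i\big\}.$$
By continuity of $\xi$ at time zero, $y$ lies in the projection of $\cZ$ onto the first factor. So this projection is all of $\cE_0$, and
$$\cZ=\{(y',\Theta_0y'+\Theta_1v''):\ y'\in\cE_0,\ v''\in\dbR^{m'}\}$$
for some $m'\ges0$ and linear maps $\Theta_0,\Theta_1$, with $\Theta_1$ injective.

Restricting \eqref{eq:slq} to $\cZ$ gives an LQ problem on $\cE_0$ with control $v''$ and positive definite cost. Its infinite-horizon value at $y$ is at least $P_\infty[y]$, because it is a restriction. It is at most $P_\infty[y]$, because $(\xi,v)$ is admissible. Lemma \ref{l:comparison}(ii) for the restricted problem gives a feedback satisfying \eqref{eq:lyap}, which we extend linearly to $\dbR^n$.
\end{proof}

When $c^*<\infty$, we define $\bar z=(\bar X,\bar u)=(x^*+Y^*,u^*+\Theta^*Y^*)$, where
\begin{equation}\label{eq:Ystar}
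dY^*=A^*Y^*dt+\sum_i\big(C_i^*Y^*+\Sigma_i(\zeta^*)\big)dW_i,\qquad Y^*(0)=0.
\end{equation}

\begin{lemma}\label{l:pair}
Let {\rm(H1)} hold and $c^*<\infty$. Then $\bar z$ is a pair starting from $x^*$, its second moments are bounded, and its law converges in the $2$-Wasserstein distance. Moreover,
$$c^*T-K\les J_T(x^*;\bar u)\les c^*T,\qquad T\ges0.$$
\end{lemma}

\begin{proof}
The process $Y^*$ is centered and stays in $\cE_0$. Since $F(\zeta^*)=0$, comparison with \eqref{eq:Y} shows that $\bar z$ solves \eqref{eq:state}. By \eqref{eq:lyap},
$$\frac d{dt}\dbE P_\infty[Y^*]=-\dbE\,\ell(Y^*,\Theta^*Y^*)+\sum_iP_\infty[\Sigma_i(\zeta^*)].$$
By (H1), $\ell(y,\Theta^*y)\ges\lambda P_\infty[y]$ on $\cE_0$ for some $\lambda>0$. So $\dbE P_\infty[Y^*]$ is bounded. Integrating the identity gives $J_T(x^*;\bar u)=c^*T-\dbE P_\infty[Y^*(T)]$.

Equation \eqref{eq:lyap} also shows that two $\cE_0$-valued solutions of the SDE in \eqref{eq:Ystar} approach each other exponentially in mean square. By the Markov property, the squared Wasserstein distance between the laws of $Y^*(t+s)$ and $Y^*(t)$ is at most $Ke^{-\lambda t}\dbE|Y^*(s)|^2$. The laws are therefore Cauchy.
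\end{proof}

\section{Convergence and turnpike properties}\label{s:turnpike}

\subsection{A lower bound for the value function}

Under (H2), the lower bound matching Lemma \ref{l:pair} comes from a solution of the Bellman equation. We use a family of subsolutions instead. Their size may diverge, but only polynomially in terms of their accuracy.

\begin{lemma}\label{l:value}
Let {\rm(H1)} hold. If $c^*=+\infty$, then $V_T(x)/T\to+\infty$ for every $x$. If $c^*<\infty$, there are $K,\gamma_0>0$ such that
\begin{equation}\label{eq:value}
V_T(x)\ges c^*T-K(1+|x|)T^{1-\gamma_0},\qquad x\in\dbR^n,\ T\ges1.
\end{equation}
\end{lemma}

\begin{proof}
If $F$ has no zero, there is $p$ with $\lan p,F(\zeta)\ran=1$ for all $\zeta$. Then $\lan p,\zeta_1(t)\ran=\lan p,x\ran+t$ in \eqref{eq:reduced}, and $V_T(x)\ges K^{-1}T^3$ for large $T$. Assume from now on that $F$ has a zero. By (H1), choose $\eta>0$ with $\Ric(0)\ges\eta I$ and $\h M\ges\eta I$.

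\medskip
\emph{Step 1: approximation of $P_\infty$.} For $s\ges1$, put $G_s=G(1/s,s)$ and $H_s=(1-1/s)G_s$. These curves are semialgebraic and nondecreasing, and $\Ric(G_s)\ges0$. Let $\theta(t)=1-\exp\{-\eta t/(1+\|G_s\|)\}$. Concavity gives
$$\theta'(t)G_s\les(1-\theta(t))\Ric(0)\les\Ric(\theta(t)G_s).$$
Hence $P(t)\ges\theta(t)G_s$. Since $\|G_s\|$ is polynomially bounded, there is an integer $N\ges1$ such that, for large $s$,
\begin{equation}\label{eq:PH}
P(t)\ges H_s\qquad\text{for all }t\ges s^N.
\end{equation}
On the other hand, Lemma \ref{l:erlang}(i) gives $G_s\ges e^{-t/s}P_r(t)$ with $r=s$, and the right side tends to $P(t)$ as $s\to\infty$. Therefore $H_s[y]\uparrow P_\infty[y]$ for every $y$.

\medskip
\emph{Step 2: approximation of $c^*$.} Let $c_s$ and $\zeta^s$ be the minimum and the minimizer of $L(H_s,\cdot)$ on $\{F=0\}$. Then $c_s$ is nondecreasing and $c_s\les c^*$. If $\lim c_s<\infty$, the points $\zeta^s$ are bounded. Any limit point $\zeta$ satisfies $F(\zeta)=0$ and $L(H_{s'},\zeta)\les\lim c_s$ for every $s'$, so $c^*\les\lim c_s$. Thus $c_s\uparrow c^*$ in all cases. If $c^*<\infty$, (S2) gives $a>0$ with $c^*-c_s\les s^{-a}$ for large $s$.

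\medskip
\emph{Step 3: the lower bound.} Let $p_s$ be the Lagrange multiplier of least norm for the problem in Step 2. Then
$$L(H_s,\zeta)+2\lan p_s,F(\zeta)\ran\ges c_s+\eta|\zeta-\zeta^s|^2,\qquad\zeta\in\dbR^{n+m}.$$
The functions $c_s$, $\zeta^s$ and $p_s$ are semialgebraic, hence polynomially bounded. Suppose that $T':=T-s^N\ges1$, and let $\zeta(\cdot)$ be admissible in \eqref{eq:reduced}. By \eqref{eq:PH},
$$\int_0^{T'}L(P(T-t),\zeta)dt\ges c_sT'+\eta\int_0^{T'}|\zeta-\zeta^s|^2dt-2\lan p_s,\zeta_1(T')-\zeta_1^s\ran+2\lan p_s,x-\zeta_1^s\ran.$$
Since $|\zeta_1'|\les K|\zeta-\zeta^s|$, the Sobolev inequality on $[T'-1,T']$ gives
$$|\zeta_1(T')-\zeta_1^s|^2\les K\int_0^{T'}|\zeta-\zeta^s|^2dt.$$
By Young's inequality, the integral of $L$ over $[0,T']$ is therefore at least $c_sT'-K|p_s|^2-2|p_s||x-\zeta_1^s|$. On $[T',T]$ we use $L\ges-K_0$. Thus, for some integer $N_1>N$ and all large $s$,
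$$V_T(x)\ges c_sT-(1+|x|)s^{N_1}\qquad\text{whenever }T\ges s^N+1.$$
Taking $s=T^{1/(2N_1)}$ and using Step 2 proves both assertions for large $T$. For bounded $T$, \eqref{eq:value} follows from $V_T\ges-K_0T$.
\end{proof}

\subsection{Turnpike properties}

By Theorem \ref{t:limit}(ii), the limit
$$\bar\Pi[y]:=\lim_{T\to\infty}\frac{\Pi(T)[y]}T\in[0,\infty]$$
exists for every $y$. It is a nonnegative quadratic form on a subspace, and it equals $+\infty$ off that subspace.

\begin{theorem}\label{t:turnpike}
Let {\rm(H1)} hold, and let $c^*$ be the value of \eqref{eq:static}.

{\rm(i)} If $c^*=+\infty$, then $\bar c\equiv+\infty$.

{\rm(ii)} If $c^*<\infty$, then $\bar u$ is optimal for Problem {\rm(EC)} from $x^*$, and $c(x^*)=c^*$. For every $x\in\dbR^n$,
\begin{equation}\label{eq:main}
\bar c(x)-c^*=\bar\Pi[x-x^*]=\lim_{T\to\infty}\frac1T\|z_T^x-\bar z\|_T^2\quad\text{in }[0,\infty].
\end{equation}

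{\rm(iii)} The following are equivalent:
\begin{itemize}
\item[\rm(a)] the problem is ergodic;
\item[\rm(b)] the mean-square turnpike property \eqref{eq:ms} holds;
\item[\rm(c)] $c^*<\infty$, and there are $K,\gamma>0$ such that, for all $x\in\dbR^n$ and $T\ges1$,
$$\frac1T\int_0^T\dbE\big[|X_T(t)-\bar X(t)|^2+|u_T(t)-\bar u(t)|^2\big]dt+\Big|\frac{V_T(x)}T-c^*\Big|\les\frac{K(1+|x|^2)}{T^\gamma}.$$
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is contained in Lemma \ref{l:value}.

(ii) Lemmas \ref{l:pair} and \ref{l:value} give
\begin{equation}\label{eq:regret}
c^*T-KT^{1-\gamma_0}\les V_T(x^*)\les J_T(x^*;\bar u)\les c^*T.
\end{equation}
Since $c(x^*)\ges\bar c(x^*)$, it follows that $\bar u$ is optimal and $c(x^*)=\bar c(x^*)=c^*$.

Let $\cN_T$ be the linear space of pairs of the homogeneous system on $[0,T]$ that start from zero. The pairs starting from $x$ form a translate of $\cN_T$, and the cost of a pair $z$ is $\|z\|_T^2+2\int_0^T\lan\h g,\dbE[z]\ran dt$. So $z_T^x$ is characterized by
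\begin{equation}\label{eq:foc}
\lan z_T^x,z'\ran_T+\int_0^T\lan\h g,\dbE[z']\ran dt=0,\qquad z'\in\cN_T.
\end{equation}
Put $y=x-x^*$ and $h=z_T^x-z_T^{x^*}$. Then $h$ is a homogeneous pair from $y$ that is orthogonal to $\cN_T$. It is therefore optimal for the homogeneous problem, and $\|h\|_T^2=\Pi(T)[y]$. Also $z_T^{x^*}-\bar z\in\cN_T$, and by \eqref{eq:foc} its squared norm is $J_T(x^*;\bar u)-V_T(x^*)$. Pythagoras' theorem and \eqref{eq:regret} yield
\begin{equation}\label{eq:pyth}
0\les\|z_T^x-\bar z\|_T^2-\Pi(T)[y]\les KT^{1-\gamma_0}.
\end{equation}

By \eqref{eq:foc}, the optimal pair from $x^*+\theta y$ is $z_T^{x^*}+\theta h$ for every $\theta\in\dbR$. Hence, for a number $l_T$ independent of $\theta$,
$$V_T(x^*+\theta y)=V_T(x^*)+\theta l_T+\theta^2\Pi(T)[y].$$
Apply \eqref{eq:value} with $\theta=\pm T^{-\gamma_0/2}$, and use $V_T(x^*)\les c^*T$. This gives
$$|l_T|\les T^{-\gamma_0/2}\Pi(T)[y]+K(1+|x|)T^{1-\gamma_0/2}.$$
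Taking $\theta=1$, we conclude that
\begin{equation}\label{eq:expansion}
\big|V_T(x)-c^*T-\Pi(T)[y]\big|\les T^{-\gamma_0/2}\Pi(T)[y]+K(1+|x|)T^{1-\gamma_0/2}.
\end{equation}
Dividing \eqref{eq:pyth} and \eqref{eq:expansion} by $T$ proves \eqref{eq:main}, including the case $\bar\Pi[y]=\infty$.

(iii) Assume (a). By (i) and (ii), $c^*<\infty$ and $\bar\Pi\equiv0$. Each diagonal entry of $\Pi(T)$ is thus $o(T)$. By Theorem \ref{t:limit}(ii), it is then $O(T^\alpha)$ for some $\alpha<1$. Since $\Pi(T)\ges0$, the same holds for $\|\Pi(T)\|$, and (c) follows from \eqref{eq:pyth} and \eqref{eq:expansion}.

By Lemma \ref{l:pair}, (c) implies (b) with $\tilde z=\bar z$.

Assume (b). For all $x,x'$, we have $\|z_T^x\|_T=O(\sqrt T)$ and $\|z_T^x-z_T^{x'}\|_T=o(\sqrt T)$. The Cauchy--Schwarz inequality gives $V_T(x)=O(T)$ and $V_T(x)-V_T(x')=o(T)$, which is (a).
\end{proof}

\begin{remark}\label{r:mf}
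Assume (H1). If all barred coefficients vanish, ergodicity forces stabilizability. Indeed, then $P(T)=\Pi(T)=o(T)$. So, for large $T$, the fundamental matrix of the optimal homogeneous closed loop has mean squared norm less than $1/2$ at some time. Restarting repeatedly at that time gives a finite infinite-horizon cost from every state, and Lemma \ref{l:feedback} provides a stabilizer.

With mean field terms, there is even a nonempty open set of ergodic problems that violate (H2). Let $n=m=d=1$, drop the index $i$, and suppose that
$$D\ne0,\quad\min_\Theta\big\{2(A+B\Theta)+(C+D\Theta)^2\big\}>0,\quad\h D\ne0,\quad\h A-\h B\h C/\h D<0.$$
The equations $F(\zeta)=\Sigma(\zeta)=0$ are solvable, so $c^*<\infty$. In the homogeneous problem, the feedback $\zeta_2=-\h C\zeta_1/\h D$ cancels the noise and stabilizes the mean. So $\Pi$ is bounded and $\bar\Pi\equiv0$.
\end{remark}

\begin{remark}
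Ergodicity can be tested on algebraic Riccati equations. By the proof of Lemma \ref{l:value}, $c^*<\infty$ if and only if $\sup_sc_s<\infty$. By Theorem \ref{t:growth}, $\bar\Pi[y]=0$ if and only if $\lambda G_\infty(\lambda)[(0,y,0)]\to0$ as $\lambda\downarrow0$, where $G_\infty$ is computed for the system in the proof of Theorem \ref{t:limit}. Both conditions are first-order statements about real numbers. For rational data satisfying (H1), Tarski's theorem therefore makes the mean-square turnpike property decidable.
\end{remark}

\section{Examples}\label{s:examples}

All examples are homogeneous with $M=\h M=I$. Thus (H1) holds, $c^*=0$, $\bar z=0$, and $\|z_T^x-\bar z\|_T^2=V_T(x)$.

\begin{example}[A turnpike that is not exponential]\label{e:scalar}
Let $n=m=d=1$ and
$$dX=\dbE[u]\,dt+\dbE[u]\,dW.$$
Here $\Ric\equiv1$, so the algebraic Riccati equation has no solution and $P(T)=T$. By \eqref{eq:reduced},
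$$\Pi(T)+\int_0^T\frac{\Pi(t)^2}{1+t}dt=T.$$
Theorem \ref{t:limit} gives $\Pi(T)\sim\kappa T^\alpha$, and the identity forces $\alpha=1/2$ and $\kappa=1$. The problem is ergodic, and
$$\frac1T\|z_T^x-\bar z\|_T^2\sim\frac{x^2}{\sqrt T},\qquad x\ne0.$$
No control from $x\ne0$ has finite cost on $[0,\infty)$. Estimate \eqref{eq:exp} cannot hold for two different initial states with a common reference process, since it would make $\Pi$ bounded.
\end{example}

\begin{example}[Every positive rational exponent occurs]\label{e:rational}
Write the desired exponent as $a/\nu$, with integers $a\ges1$ and $\nu\ges2$. Choose an integer $N>a/\nu$, and put $q=\nu N$, $n=q+N-1$, $m=q-1$ and $d=2$. Consider
$$d\xi_j=\mathbf 1_{\{j<q\}}v_j\,dt+\mathbf 1_{\{j+1<q\}}\xi_{j+1}\,dW_1+\eta_{j-1}\,dW_2,\qquad1\les j\les n,$$
where $\eta_0=0$, $\eta_j=v_j$ for $1\les j<q$, and $\eta_j=\xi_j$ for $j\ges q$. By \eqref{eq:min}, $P=\diag(p_j)$. With $p_0=p_{n+1}=0$,
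$$p_j'=1+p_{j-1}-\frac{p_j^2}{1+p_{j+1}}\quad(1\les j<q),\qquad p_j'=1+p_{j+1}\quad(q\les j\les n).$$
Each $p_j$ with $1\les j\les n$ is positive for $T>0$ and polynomially bounded. By Theorem \ref{t:growth}, $p_j\sim\kappa_jT^{\alpha_j}$. Clearly $\alpha_q=N$, and we set $\alpha_0=0$. Integrating the equation for $p_j$ and comparing exponents gives
$$\max\{\alpha_j,\ 2\alpha_j-\alpha_{j+1}+1\}=\alpha_{j-1}+1,\qquad1\les j<q.$$
For the increments $\delta_j=\alpha_j-\alpha_{j-1}$, this reads $\delta_j=\min\{1,\delta_{j+1}\}$. Since $\delta_1+\dots+\delta_q=N<q$, we must have $\delta_q<1$. All $q$ increments then equal $N/q=1/\nu$, and $\alpha_a=a/\nu$.
\end{example}

\begin{example}[Every rational turnpike exponent in $(0,1)$ occurs]\label{e:rates}
Fix a rational $\beta\in(0,1)$. Take the unbarred coefficients from Example \ref{e:rational} with $a/\nu=2\beta$. With $e_j$ the standard basis, choose the barred coefficients so that
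$$\h A=\diag(0,-1,\dots,-1),\quad\h Bu=u_1e_1,\quad\h D_1u=u_1e_a,\quad\h C_1=\h C_2=0,\quad\h D_2=0.$$
Then $\Pi$ is diagonal, and all its entries are bounded except possibly the first entry $\pi$, which solves $\pi'=1-\pi^2/(1+p_a)$. As above, its exponent satisfies $\max\{\alpha,2\alpha-2\beta+1\}=1$, so $\alpha=\beta$. The problem is ergodic, and
$$\frac1T\|z_T^{e_1}-\bar z\|_T^2\sim\kappa T^{-(1-\beta)}.$$
So the exponent $\gamma$ in Theorem \ref{t:turnpike} has no universal positive lower bound.

Now let $\beta>1/2$ and $u\in\sU_{loc}$. If $\dbE[u_1]$ is not zero almost everywhere, \eqref{eq:split} gives
$$J_T(e_1;u)\ges\int_0^Tp_a(T-t)\big(\dbE[u_1(t)]\big)^2dt\ges K^{-1}T^{2\beta}$$
for large $T$. Otherwise $\dbE[X_1]\equiv1$ and $J_T(e_1;u)\ges T$, with equality for $u=0$. Hence $c(e_1)=1$, while $\bar c\equiv0$. Thus, unlike in \eqref{eq:exp}, the reference pair in Theorem \ref{t:turnpike} cannot be an ergodic optimal pair from an arbitrary initial state.
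\end{example}

\begin{example}[Three different long-run values]\label{e:three}
Let $n=2$, $m=d=1$, $x=(1,0)$, and
$$dX_1=\dbE[u]\,dt+\dbE[u]\,dW,\qquad dX_2=(X_1-\dbE[X_1])\,dW.$$
Then $P(T)=\diag(T+T^2/2,\,T)$ and $V_T(x)=\pi(T)$, where
$$\pi'=1-\frac{\pi^2}{1+T+T^2/2},\qquad\pi(0)=0.$$
The limit $\bar c(x)=\lim\pi(T)/T$ exists and lies in $[0,1]$. The equation gives $\bar c(x)=1-2\bar c(x)^2$, so $\bar c(x)=1/2$.

With discount rate $\lambda$, the variances contribute $(\lambda^{-1}+\lambda^{-2})\int_0^\infty e^{-\lambda t}(\dbE[u])^2dt$ to the cost. The discounted value $V^\lambda(x)$ is therefore the positive root of
$$\lambda V=1-\frac{V^2}{1+\lambda^{-1}+\lambda^{-2}}.$$
Finally, the argument of Example \ref{e:rates} gives $c(x)=1$. Thus
$$\lim_{T\to\infty}\frac{V_T(x)}T=\frac12\;<\;\lim_{\lambda\downarrow0}\lambda V^\lambda(x)=\frac{\sqrt5-1}2\;<\;c(x)=1.$$
Gaps between Ces\`aro and Abel values are known for non-quadratic problems \cite{LS,OV}. Here one occurs in the model of \cite{BJ} under (H1). It shows that Theorem \ref{t:limit} cannot be obtained by identifying $\bar c$ with the vanishing discount limit.
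\end{example}

\end{document}
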